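# Latent Dimension and the Stability of Random Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the condition number of parameter recovery in random bow-free linear structural equation models. In the generative model of Sankararaman, Louis and Goyal (2019), the noise is a random mixture of $d$ independent latent sources. The known stability results take the weights small and let $d$ grow with the number of variables. We ask how large $d$ has to be.

For $L$ fully connected layers of large width $k$, with weights of variance $s/k$ and $s<1$, we prove a sharp threshold at $d\sim r_*(s)k$ for an explicit algebraic function $r_*$. Above it, the condition number is polynomial at every depth. Below it, the condition number is exponential in $L$, although the expected variances stay bounded. We compute the exponential rate. For fixed width, we show that a constant number of sources suffices and determine the largest admissible weights. For paths with weights uniform on $[-h,h]$, the threshold is $h=e$; stability was previously known for $h<0.2$.

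## 1. Introduction

When experiments are unavailable, causal effects must be computed from observations. The *linear structural equation model* (LSEM) is a standard setting for this task [Bol89]. It is specified by a mixed graph on $n$ variables whose directed part is acyclic. The variables satisfy $\mathbf X=\Lambda^T\mathbf X+\eta$, where $\Lambda$ is supported on the directed edges. The noise $\eta$ is a centered Gaussian vector whose covariance $\Omega$ is supported on the diagonal and the bidirected edges. The observed covariance is
$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1},$$
and the recovery problem is to compute $\Lambda$ from $\Sigma$ and the graph.

A graph is *bow-free* if no pair of vertices carries both kinds of edge. For such graphs, recovery is possible for almost all parameters [BP02]. This is useful only if small errors in $\Sigma$ cause small errors in $\Lambda$. Sankararaman, Louis and Goyal [SLG19] proved such stability for bow-free paths with random parameters. They also simulated wider graphs, which they called cliques of paths.

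Their random $\Omega$ is the Gram matrix of unit vectors in $\mathbb R^d$. In causal terms, each noise variable mixes $d$ independent hidden sources, and two confounded noise variables have correlation of order $d^{-1/2}$. Their analysis takes $d\ge 4^{10}\log^{10}n$, which makes the confounding negligible. Whether $d$ has any real bearing on stability appears not to have been asked.

**Question 1.1 (Informal).** *How many latent sources does a random instance need in order to be stable?*

**Notation.** We write $|x|$ for the Euclidean norm. For a matrix $A$, we write $\|A\|$ for its operator norm, $\sigma_{\min}(A)$ for its least singular value and $A^+$ for its pseudoinverse. If $A$ has $k$ columns, then $\tau(A):=\|A\|_F^2/k$. Finally, $\operatorname{Rel}(A,B):=\max_{A_{uv}\ne0}|A_{uv}-B_{uv}|/|A_{uv}|$.

**Definition 1.2 (Relative $\ell_\infty$-condition number [SLG19]).** Let $\tilde\Lambda$ denote the parameters recovered from a symmetric matrix $\tilde\Sigma$. Then
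$$\kappa:=\lim_{\gamma\to0^+}\ \sup_{0<\operatorname{Rel}(\Sigma,\tilde\Sigma)\le\gamma}\ \frac{\operatorname{Rel}(\Lambda,\tilde\Lambda)}{\operatorname{Rel}(\Sigma,\tilde\Sigma)}.$$

**Definition 1.3 (Clique of paths).** There are $L\ge2$ layers of $k$ vertices each, so $n=kL$. Each vertex of layer $i$ has a directed edge to each vertex of layer $i+1$. Every other pair of vertices is joined by a bidirected edge. The case $k=1$ is the bow-free path.

**Model 1.4.** The parameters are $h>0$ and an integer $d\ge2k+2$.

1. **Weights.** The weights from layer $i$ to layer $i+1$ form a $k\times k$ matrix $\Lambda_i$. All weights are independent and uniform on $[-h,h]$.
2. **Noise.** The blocks of $\Omega$ are $V_i^TV_j$, where the matrices $V_i\in\mathbb R^{d\times k}$ are drawn independently of the weights. The columns of $V_1$ are independent uniform unit vectors. Given $V_1,\dots,V_i$, the columns of $V_{i+1}$ are independent uniform unit vectors orthogonal to all columns of $V_i$.

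**Remark 1.5.** For $k=1$ this is the generative model of [SLG19]. For $k>1$ it is the layerwise version of that model; compare [SLG22]. The simulations in [SLG19] make each vector orthogonal to the $k$ vectors before it. We use the whole preceding layer, as bow-freeness requires.

**Question 1.6 (Formal).** *For which $(k,h,d)$ does Model 1.4 give a condition number polynomial in $n$ at every depth $L$? How fast does it grow otherwise?*

### 1.1. Our Contributions

We answer Question 1.6 for wide layers. Fix $s\in(0,1)$ and $r\in(2,\infty]$, and let
$$h=\sqrt{3s/k},\qquad d=d(k)\ \text{ with }\ d/k\to r\ \text{ as }k\to\infty.\tag{1.1}$$
Every variable then has expected variance at most $1/(1-s)$, whatever the value of $d$. Put
$$q=\frac1{r-1},\qquad \zeta=\frac1{(1-s)(1+qs)},\qquad \rho=\frac{qs\zeta}{1-q},\qquad 
\mu=\begin{cases}q+\dfrac{(1-q)\rho}{1-s\rho}&\text{if }s\rho<1,\\[2mm] \infty&\text{if }s\rho\ge1.\end{cases}$$

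**Theorem 1.7 (Stability Result).** *Assume (1.1) and let $\nu>\mu$. There are $C$ and $k_0$ such that, for all $k\ge k_0$ and all $L$, with probability at least $1-1/n$,*
$$\kappa\le n^C\max(1,\nu)^{L/2}.$$

**Theorem 1.8 (Instability Result).** *Assume (1.1) and let $0<\nu<\mu$. There are $C$ and $k_0$ such that, for all $k\ge k_0$ and all $L$, with probability at least $1-1/n$,*
$$\kappa\ge n^{-C}\nu^{L/2}.$$
*The bound is achieved by increasing the variance of one variable in the first layer and changing no other entry of $\Sigma$.*

The sign of $\mu-1$ is the sign of $(1+s)\rho-1$. With $x=r-1$, the condition $\mu<1$ becomes $x-s/x>1+2s^2/(1-s)$. The threshold is therefore
$$\boxed{\,r_*(s)=\frac32+\frac{s^2}{1-s}+\sqrt{\Big(\frac12+\frac{s^2}{1-s}\Big)^2+s}\,}$$
If $r>r_*(s)$, then $\kappa$ is polynomial at every depth. If $r<r_*(s)$, then $\kappa$ is exponential in $L$. In that case $\frac1L\log\kappa\to\frac12\log\mu\in(0,\infty]$ in probability as $k\to\infty$ and $L/\log k\to\infty$.

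For example, $r_*(1/2)\approx3.22$ and $r_*(0.9)\approx18.25$, while $r_*(s)\sim2/(1-s)$ as $s\to1$. If $s=1/2$ and $d=3k$, then $\mu=7/6$. Here the weights and noise correlations are typically of order $k^{-1/2}$, and the expected variances are at most $2$. Yet independent measurement noise on a single variable is amplified exponentially.

We next treat fixed width, which includes paths. For weights uniform on $[-1,1]$, let $\ell_k=\lim_j\frac1j\mathbb E\log\|\Lambda_1\cdots\Lambda_j\|$ be the top Lyapunov exponent, and put $h_k=e^{-\ell_k}$. Then $h_1=e$, and $h_k\sim\sqrt{3/k}$ (Remark 5.1).

**Theorem 1.9 (Fixed Width).** *Fix $k\ge1$ and $h>0$.*

*(a) If $h<h_k$, there are $C$ and $d_0$ such that, for all $d\ge d_0$ and all $L$, we have $\kappa\le n^C$ with probability at least $1-1/n$.*

*(b) If $h>h_k$ and $1<\nu<h/h_k$, then $\mathbb P[\kappa\ge\nu^L]\to1$ as $L\to\infty$, uniformly in $d$.*

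We do not treat the critical ratio $r=r_*(s)$, determine the least $d_0$, or optimize the exponent $C$.

### 1.2. Related work

**Identifiability.** Brito and Pearl [BP02] proved generic identifiability of bow-free models. The recovery recurrence below is an instance of the half-trek method [FDD12].

**Condition numbers.** Their study in causal inference began with Schulman and Srivastava [SS16], for semi-Markovian models. The closest results to ours are [SLG19] and its sequel [SLG22]. The first proves $\kappa=O(n^2)$ for random paths with $h<0.2$ and polylogarithmic $d$. It uses a diagonal dominance condition, which it shows can fail once $h>1$. The second treats bow-free graphs of degree $k$ with a dominance parameter below $1/k$. It verifies this condition for small random weights and $d=\Theta(k^8\log^4n)$.

These bounds have an explicit exponent, and [SLG22] covers more graphs than we do. For cliques of paths, our results need no dominance, remove the dependence of $d$ on the depth, and come with matching instability results.

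**Error propagation.** Ding and Zhang [DZ26] bound the error of sequential identification by a product of local condition numbers. Mareis, Sturma and Drton [MSD26] derive the influence function of half-trek estimators by a recursion, and our Lemma 2.1 starts from the same linearization. Neither paper determines whether errors grow or decay in a random model.

**Random matrices.** Our main step is a linear system with matrix $O+B$, where $O$ is Haar orthogonal. Its change of behavior at $\tau(B)=1$ reflects the outer radius in the single ring theorem [HL00, GKZ11]; see [BG15, BES19] for quantitative versions. We prove the form we need by a volume argument, using a determinant computation in the manner of [FK07, MSS22]. Following one perturbation through wide random layers is familiar from the mean-field theory of deep networks [P+16].

## 2. Cliques of Paths — Propagation of Errors

In this section we reduce $\kappa$ to a product of random matrices.

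**Conventions.** The constants $c,C>0$ may change from line to line. They depend only on the fixed data of the theorem being proved, and never on $L$. An event holds *with high probability* (w.h.p.) if enlarging the constants $C$ and $k_0$ makes its failure probability smaller than any prescribed power of $1/n$. We may therefore take union bounds over polynomially many such events. In all our theorems, $n^{-C}\le h\le n^C$.

Continue the sequences $V_i,\Lambda_i$ to all $i\ge1$, and set $V_i,\Lambda_i,X_i$ to zero for $i\le0$. Define
$$X_{i+1}=X_i\Lambda_i+V_{i+1},\qquad\text{so that the blocks of }\Sigma\text{ are }\ \Sigma_{i,j}=X_i^TX_j.$$
Let $P_i$ be the orthogonal projection onto the column space of $V_i$. Thus $P_iP_{i+1}=0$. Put $m=d-k$ and
$$D_i=V_i^TX_i,\qquad M_i=D_i^{-1}V_i^TX_{i-2},\qquad Z_i=(I-P_{i+1})X_i .$$
Orthogonality of consecutive layers gives
$$D_i=V_i^TV_i+V_i^TX_{i-2}\Lambda_{i-2}\Lambda_{i-1},\qquad (I-P_{i+1})X_{i+1}=Z_i\Lambda_i,\qquad V_i^TZ_i=D_i.\tag{2.1}$$

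Almost surely, $D_i$ is invertible for $i\ge1$, $M_i$ is invertible for $i\ge3$, and no entry of $\Sigma$ vanishes. Indeed, for almost every choice of the $V_i$, the relevant determinants and entries are nonzero polynomials in the weights. To see this, evaluate them at zero weights, except that for $\Sigma_{i,i+1}$ take $\Lambda_i=I$.

The matrices $X_i,Z_i,D_i,M_i$ are measurable with respect to
$$\mathcal F_i=\sigma(V_1,\dots,V_{i+1},\Lambda_1,\dots,\Lambda_{i-1}).$$
We often use the following case of Markov's inequality. If $Y_1,\dots,Y_t\ge0$ are adapted to a filtration and each has conditional mean at most $1$ given the past, then
$$Y_1\cdots Y_t\le n^C\quad\text{w.h.p.}\tag{2.2}$$

The parameters are uniquely determined by the recurrence (Appendix A.1)
$$(\Sigma_{i,i}-\Lambda_{i-1}^T\Sigma_{i-1,i})\,\Lambda_i=\Sigma_{i,i+1}-\Lambda_{i-1}^T\Sigma_{i-1,i+1},\qquad 1\le i<L.\tag{2.3}$$
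Its coefficient matrix is $D_i$, so recovery is smooth near $\Sigma$. Let $\Delta_i$ be the derivative of the recovered $\Lambda_i$ in a symmetric direction $E$. Then $\kappa$ is the maximum of $|(\Delta_i)_{uv}|/|(\Lambda_i)_{uv}|$ over $i,u,v$ and over all $E$ with $|E|\le|\Sigma|$ entrywise.

**Lemma 2.1.** *Put $\Theta_i=\Delta_iD_{i+1}^{-T}$, $\Theta_0=0$, and*
$$F_i=E_{i,i+1}-E_{i,i}\Lambda_i-\Lambda_{i-1}^TE_{i-1,i+1}+\Lambda_{i-1}^TE_{i-1,i}\Lambda_i .$$
*Then $\Theta_i=D_i^{-1}F_iD_{i+1}^{-T}-(M_{i+1}\Theta_{i-1})^T$.*

*Proof.* Differentiate (2.3) and use $\Sigma_{i-1,i+1}-\Sigma_{i-1,i}\Lambda_i=X_{i-1}^TV_{i+1}$. This gives
$$D_i\Delta_i+\Delta_{i-1}^TX_{i-1}^TV_{i+1}=F_i.$$
Multiply by $D_i^{-1}$ on the left and by $D_{i+1}^{-T}$ on the right. ∎

Thus one side of the error is multiplied by the even-numbered $M_i$, and the other side by the odd-numbered ones. Define
$$\mathcal M_{j,l}=M_{j+2l}\cdots M_{j+4}M_{j+2},\qquad \mathcal G=\max\{\|\mathcal M_{j,l}\|:\ j\ge1,\ l\ge0,\ j+2l\le L\},$$
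where the empty product is $I$.

**Lemma 2.2.**

*(a) For $i\ge1$, we have $\mathbb E[\|M_{i+2}\|^{1/2}\mid\mathcal F_i]\le4k^2/h$.*

*(b) W.h.p., all weights have modulus at least $n^{-C}$, and $\|\Lambda_i^{-1}\|,\|D_i^{-1}\|\le n^C$ for $1\le i\le L$.*

*(c) If $\max_{i\le L}\|X_i\|\le n^C$ w.h.p., then $\kappa\le n^C\mathcal G^2$ w.h.p.*

*Proof.* We first recall a standard bound (compare [SST06]). For every fixed matrix $T$,
$$\mathbb P\big[\|(T+\Lambda_i)^{-1}\|>x\big]\le k^2/(hx).\tag{2.4}$$
On this event, some column is within $\sqrt k/x$ of the span of the others. A unit normal to that span has a coordinate of modulus at least $k^{-1/2}$. Its inner product with the remaining column therefore has density at most $\sqrt k/(2h)$. A union bound over the columns gives (2.4). Integrating, $\mathbb E\|(T+\Lambda_i)^{-1}\|^{1/2}\le2k/\sqrt h$.

(a) By (2.1), $M_{i+2}^{-1}=\Lambda_i(\Lambda_i^{-1}T+\Lambda_{i+1})$, where $T=(V_{i+2}^TX_i)^{-1}V_{i+2}^TV_{i+2}$. Condition on $\mathcal F_i$ and $V_{i+2}$, which fixes $T$. Integrate first over $\Lambda_{i+1}$ and then over $\Lambda_i$.

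(b) The claims about the weights and $\Lambda_i^{-1}$ follow from uniformity and (2.4). By (2.1),
$$D_i^{-1}=(I-M_i\Lambda_{i-2}\Lambda_{i-1})(V_i^TV_i)^{-1}.$$
A diagonal entry of $(V_i^TV_i)^{-1}$ is the inverse squared distance from one column to the span of the others. By the beta distribution, its mean is $(m-2)/(m-k-1)\le k$, with $d$ in place of $m$ if $i=1$. Now use (a), the bound $\|\Lambda_i\|\le kh$, and Markov's inequality.

(c) Unroll Lemma 2.1. Each $\Theta_i$ is a sum of at most $L$ terms which, up to sign and transposition, have the form $\mathcal M_{j,l}D_j^{-1}F_jD_{j+1}^{-T}\mathcal M_{j+1,l'}^T$. We have $\|F_j\|\le k(1+kh)^2\max_{i\le L}\|X_i\|^2$ and $\|D_i\|\le\sqrt k\|X_i\|$. Part (b) finishes the proof. ∎

To study these products, we follow one vector through them. A *track* starts from an $\mathcal F_j$-measurable vector $a_j\ne0$ and continues by $a_{i+2}=M_{i+2}a_i$. We measure its size by
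$$z_i:=Z_ia_i .$$
This vector is nonzero, since $V_i^Tz_i=D_ia_i$.

**Lemma 2.3.** *Along a track,*
$$X_{i+2}a_{i+2}=P_{i+2}z_i+Z_{i+1}\Lambda_{i+1}a_{i+2},\tag{2.5}$$
$$|z_{i+2}|^2=|P_{i+2}z_i|^2+|Ha_{i+2}|^2,\qquad\text{where }H=(I-P_{i+3})Z_{i+1}\Lambda_{i+1}.\tag{2.6}$$

*Proof.* The definition of $M_{i+2}$ gives $V_{i+2}^TX_{i+2}a_{i+2}=V_{i+2}^TX_ia_i=V_{i+2}^Tz_i$. Hence $P_{i+2}X_{i+2}a_{i+2}=P_{i+2}z_i$. Together with (2.1), this gives (2.5). Now apply $I-P_{i+3}$. It fixes the first summand and keeps the second in the kernel of $P_{i+2}$, so the two remain orthogonal. ∎

## 3. Wide Layers — Stable Instances

We assume (1.1) in this section and the next, with $k$ sufficiently large. Note that $k/m\to q$. We show that almost every step of a track multiplies $|z_i|^2$ by approximately $\mu$.

An event holds *overwhelmingly* if its conditional probability is at least $1-e^{-ck}$. We write $x\approx y$ if $|x-y|\le\varepsilon$ holds overwhelmingly for every fixed $\varepsilon>0$. The routine concentration estimates are collected in Lemma B.1.

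Since $\mathbb E\tau(X_{i+1})=1+s\,\mathbb E\tau(X_i)$, we have $\mathbb E\|X_i\|^2\le k/(1-s)$. Therefore
$$\max_{i\le L}\|X_i\|\le n^C\quad\text{w.h.p.}\tag{3.1}$$
Also, $\tau(Z_{i+1})=\tau(X_{i+1})-\tau(P_{i+2}Z_i\Lambda_i)$ by (2.1). Given $\mathcal F_i$ with $\tau(X_i)$ bounded, Lemma B.1(b),(c) therefore yield
$$\tau(X_{i+1})\approx1+s\tau(X_i),\qquad \tau(Z_{i+1})\approx1+s\tau(X_i)-qs\,\tau(Z_i).\tag{3.2}$$
The linear part of this affine map has eigenvalues $s$ and $-qs$. Its iterates converge to the fixed point $(1/(1-s),\zeta)$.

Call layer $i$ *$(K,\delta)$-typical* if
$$\|X_i\|\le K,\qquad \|V_{i+1}\|\le K,\qquad \Big|\tau(X_i)-\frac1{1-s}\Big|\le\delta,\qquad|\tau(Z_i)-\zeta|\le\delta .$$
This event belongs to $\mathcal F_i$.

We need three helper lemmas, whose proofs are deferred to Section 3.2.

**Lemma 3.1.** *For all $K\ge2$ and $\varepsilon>0$ there is $\alpha>0$ with the following property. Let $B\in\mathbb R^{k\times k}$, $b\in\mathbb R^k$ and a matrix $H$ with $k$ columns be fixed, all of norm at most $K$. Let $O$ be Haar distributed on the orthogonal group. Call $w$ an* approximate solution *if $|(O+B)w-b|\le\alpha|w|$.*

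*(a) If $\tau(B)\le1-1/K$, then overwhelmingly every approximate solution satisfies*
$$\Big||w|^2-\frac{|b|^2}{1-\tau(B)}\Big|\le\varepsilon,\qquad \big||Hw|^2-\tau(H)|w|^2\big|\le\varepsilon .$$

*(b) If $\tau(B)\ge1-\alpha$, $|b|\ge1/K$ and $\frac1k\operatorname{tr}(K^{-2}I+B^TB)^{-1}>1$, then overwhelmingly every approximate solution satisfies $|w|\ge1/\varepsilon$.*

*The probability bounds depend only on $K$ and $\varepsilon$.*

Call a sequence of events $\mathcal A_i$ *rare* if, for some constant $J$, we have $\mathcal A_i\in\mathcal F_{i+J}$ and $\mathbb P[\mathcal A_i\mid\mathcal F_{i-J}]\le e^{-ck}$.

**Lemma 3.2.** *For a rare sequence, w.h.p. every integer interval $\mathcal I\subseteq[-J,L]$ contains at most $C(|\mathcal I|+\log n)/k$ indices at which $\mathcal A_i$ occurs.*

**Lemma 3.3.** *There is a constant $K$ such that, for every fixed $\delta>0$, w.h.p. every interval $\mathcal I\subseteq[1,L]$ contains at most $C+C\frac{\log k}k(|\mathcal I|+\log n)$ layers that are not $(K,\delta)$-typical.*

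The next lemma is where $\mu$ arises.

**Lemma 3.4 (One step).** *For all $K$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Consider a track through layer $i$, condition on $\mathcal F_i$, and suppose that layer $i$ is $(K,\delta)$-typical. Then overwhelmingly:*

*(a) if $\mu<\infty$, then $\big||z_{i+2}|^2-\mu|z_i|^2\big|\le\varepsilon|z_i|^2$ and $|a_{i+2}|\le C|z_i|$;*

*(b) if $\mu=\infty$, then $|z_{i+2}|^2\ge|z_i|^2/\varepsilon$.*

*Proof.* Normalize $|z_i|=1$ and write $w=a_{i+2}$. Let $\Gamma\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,(I-P_{i+1})/m)$ columns, and let $O$ be an independent Haar orthogonal matrix. Since $\Gamma O$ has the same law as $\Gamma$, we may take
$$V_{i+2}=\Gamma OR,$$
where the diagonal matrix $R$ normalizes the columns. By Lemma B.1(a), $\|R-I\|\approx0$.

The projection $P_{i+2}$ depends on $\Gamma$ but not on $O$. Hence $O$ is independent of $(\Gamma,V_{i+3},\Lambda_i,\Lambda_{i+1})$. Applying $\Gamma^+=\Gamma^+P_{i+2}$ to (2.5) gives
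$$(OR+B)w=b,\qquad B=\Gamma^+Z_i\Lambda_i\Lambda_{i+1},\qquad b=\Gamma^+z_i.\tag{3.3}$$
For any fixed $\alpha$, the vector $w$ is thus overwhelmingly an approximate solution. The triple $(B,b,H)$, with $H$ as in (2.6), is independent of $O$. Its norms are overwhelmingly bounded by a constant that does not depend on $\delta$.

By Lemma B.1(b),(c) and (3.2),
$$|P_{i+2}z_i|^2\approx q,\qquad |b|^2\approx\frac q{1-q},$$
$$\tau(B)\approx\frac{qs^2}{1-q}\,\tau(Z_i)=s\rho+O(\delta),\qquad \tau(H)\approx(1-q)s\,\tau(Z_{i+1})\approx(1-q)s\zeta+O(\delta).$$

(a) Suppose that $s\rho<1$. Apply Lemma 3.1(a) and (2.6). Up to errors that can be made arbitrarily small by the choice of $\delta$, we obtain
$$|w|^2=\frac{q}{(1-q)(1-s\rho)},\qquad |z_{i+2}|^2=q+(1-q)s\zeta\,|w|^2=q+\frac{(1-q)\rho}{1-s\rho}=\mu .$$

(b) Suppose that $s\rho\ge1$. Then $q>0$, so $|b|$ is bounded below. Overwhelmingly, $B^TB\preceq C\Lambda_{i+1}^T\Lambda_{i+1}$. For a sufficiently small constant $x$, Lemma B.1(e) then gives
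$$\frac1k\operatorname{tr}(x^2I+B^TB)^{-1}\ge\frac{x/2}{(1+C)x^2}>1 .$$
These constants do not depend on $\delta$. By Lemma 3.1(b), $|w|$ exceeds any prescribed constant once $\delta$ is small enough.

It remains to pass from $w$ to $z_{i+2}$. We have $(I-P_{i+1})X_{i+2}=V_{i+2}+Z_i\Lambda_i\Lambda_{i+1}$. Lemma B.1(d) therefore gives $\sigma_{\min}(X_{i+2})\ge c$, with $c$ independent of $\delta$. By (2.5), $|Z_{i+1}\Lambda_{i+1}w|\ge c|w|-1$. Reveal $V_{i+3}$ last and apply Lemma B.1(c). Overwhelmingly,
$$|z_{i+2}|^2\ge|Hw|^2\ge\tfrac12(1-q)\,|Z_{i+1}\Lambda_{i+1}w|^2\ge1/\varepsilon.\qquad∎$$

### 3.1. Proof of Theorem 1.7

Choose $\varepsilon>0$ with $\nu':=\mu+\varepsilon<\nu$. Take $K$ from Lemma 3.3, and then $\delta$ from Lemma 3.4.

Fix a track. Call its step from $i$ to $i+2$ *good* if layer $i$ is typical and the conclusion of Lemma 3.4 holds. The events "layer $i$ is typical but the step is not good" form a rare sequence. By Lemmas 3.2 and 3.3, the number $N$ of bad steps among the first $l$ satisfies, w.h.p.,
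$$N\le C+C\,\frac{\log k}{k}\,(l+\log n).\tag{3.4}$$

A run of $t$ good steps starting at layer $i$ gives
$$|a_{i+2t}|\le C|z_{i+2t-2}|\le C(\nu')^{(t-1)/2}|z_i|\le C(\nu')^{t/2}|a_i|.$$
There are at most $N+1$ maximal runs.

A bad step multiplies $|a_i|$ by at most $\|M_{i+2}\|\le k^8Y_i^2$, where $Y_i=\max(1,\|M_{i+2}\|^{1/2}/k^4)$. Lemma 2.2(a) gives $\mathbb E[Y_i\mid\mathcal F_i]\le1+1/k$. By (2.2), the product of $Y_i^2$ over all $l$ steps is w.h.p. at most $n^Ce^{2l/k}$. Hence
$$\frac{|a_{j+2l}|}{|a_j|}\le n^Ce^{2l/k}(Ck^8)^{N+1}(\nu')^{l/2}\le n^C\exp\Big(\frac{Cl\log^2k}{k}\Big)(\nu')^{l/2}\le n^C\nu^{l/2}$$
for large $k$.

Apply this to all $j$ and $l$, with $a_j$ ranging over the standard basis. We obtain $\mathcal G^2\le n^C\max(1,\nu)^{L/2}$ w.h.p. The theorem follows from (3.1) and Lemma 2.2(c). ∎

### 3.2. Missing Proofs of Helper Lemmas

To prove Lemma 3.1, we compare volumes. One near-solution of a linear system forces a whole ellipsoid of near-solutions, and the expected volume of all near-solutions is easy to bound. Put
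$$A=O+B,\qquad Q_p=(1-p)I+pB^TB,\qquad \mathcal D=\max_{0\le p\le1}\det Q_p,$$
and let $\omega_k$ be the volume of the unit ball.

**Lemma 3.5.** *Let $S\subset\mathbb R^k$ be compact, let $0<\delta\le1/4$, and let $S^\delta$ be the closed $\delta$-neighborhood of $S$. Put $\mathcal J=\int_{S^\delta}\max(|w|,|b-Bw|)^{1-k}\,dw$. Then*
$$\mathbb P\big[\exists w\in S:\ |Aw-b|\le\delta^3\big]\le\Big(\frac{(k+1)\,e^{3\delta k}\,\mathcal D^{1/2}\mathcal J}{\delta^2\omega_k}\Big)^{2/3}.$$

*Proof.* A spherical cap of angle $\theta\le\pi/2$ has normalized measure at most $\sin^{k-1}\theta$. A rotationally invariant random vector therefore lies within $\delta^2$ of a fixed vector $y$ with probability at most $(\delta^2/|y|)^{k-1}$. Apply this to both expressions in
$$|Aw-b|=|Ow-(b-Bw)|=|w-O^T(b-Bw)|.$$
It follows that $W=\operatorname{vol}\{w\in S^\delta:|Aw-b|\le\delta^2\}$ satisfies $\mathbb EW\le\delta^{2k-2}\mathcal J$.

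Suppose that $w\in S$ and $|Aw-b|\le\delta^3$. Then the set defining $W$ contains $w+u$ whenever $|Au|^2+\delta^2|u|^2\le(\delta^2-\delta^3)^2$. On the event in question, therefore,
$$W\det(A^TA+\delta^2I)^{1/2}\ge\omega_k\delta^{2k}(1-\delta)^k .$$
Raise this to the power $2/3$ and apply Markov's inequality. By Hölder's inequality, $\mathbb E[W^{2/3}\det^{1/3}]\le(\mathbb EW)^{2/3}(\mathbb E\det)^{1/3}$. Conclude with Lemma A.1 and the bound $(1+\delta)/(1-\delta)\le e^{3\delta}$. ∎

*Proof of Lemma 3.1(a).* By the AM–GM inequality, $\det Q_p\le(1-p+p\tau(B))^k\le1$. Thus $\mathcal D=1$.

Fix a small $\varepsilon_1>0$. The three functions
$$|B\xi|^2-\tau(B),\qquad|H\xi|^2-\tau(H),\qquad\langle b,B\xi\rangle$$
have mean zero and are $2K^2$-Lipschitz on the unit sphere. Let $S$ be the set of unit vectors at which one of them has modulus at least $\varepsilon_1$. By concentration on the sphere, the analogous set with $\varepsilon_1/2$ has measure at most $6e^{-c_1k}$, where $c_1=c_1(K,\varepsilon_1)>0$.

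If $\delta\le\varepsilon_1/(8K^2)$, every vector of $S^\delta$ points into the latter set. Polar coordinates give
$$\int_{S^\delta}|w|^{1-k}dw\le12\delta k\omega_ke^{-c_1k}.$$
Require also $\delta\le c_1/6$. By Lemma 3.5, for each fixed vector $b'$, overwhelmingly no $\xi\in S$ satisfies $|A\xi-b'|\le\delta^3$.

Set $\alpha=\delta^3/2$. Apply the last statement to each $b'$ in an $\alpha$-net, of constant size, of the segment $\{tb:t\ge0,\ |tb|\le K+2\}$. If $w\ne0$ is an approximate solution, then $b/|w|$ lies on this segment and is within $\alpha$ of $Aw/|w|$. Hence $w/|w|\notin S$.

Moreover, $\big||w|-|b-Bw|\big|\le\alpha|w|$, because $O$ is an isometry. Squaring and expanding $|b-Bw|^2$, we get
$$\big|(1-\tau(B))|w|^2-|b|^2\big|\le5\varepsilon_1(1+|w|^2),\qquad\big||Hw|^2-\tau(H)|w|^2\big|\le\varepsilon_1|w|^2 .$$
For small $\varepsilon_1$, the first inequality bounds $|w|$ in terms of $K$, and both claims follow. If $w=0$, then $b=0$ and there is nothing to prove. ∎

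*Proof of Lemma 3.1(b).* Let $\varphi(p)=\frac1k\log\det Q_p$. Then
$$\varphi'(0)=\tau(B)-1\ge-\alpha,\qquad |\varphi''|\le4K^4\ \text{ on }[0,\tfrac12],\qquad p\varphi'(p)=1-\tfrac1k\operatorname{tr}Q_p^{-1}.$$
For $1-K^{-2}\le p<1$ we have $Q_p\preceq K^{-2}I+B^TB$, so $\varphi'(p)<0$. Thus $\varphi$ has a maximizer $p_*\le1-K^{-2}$. For a small constant $p_0\le1/2$, put $p=\max(p_*,p_0)$. The derivative bounds give
$$\mathcal D\le e^{kp(\alpha+4K^4p_0)}\det Q_p .\tag{3.5}$$

Let $S$ be the closed ball of radius $1/\varepsilon$. Completing the square, write
$$\Psi(w):=(1-p)|w|^2+p|b-Bw|^2=|Q_p^{1/2}(w-w_0)|^2+\psi .$$
Since $|b|\le|b-Bw|+K|w|$, the Cauchy–Schwarz inequality gives $|b|^2\le\big(\frac1p+\frac{K^2}{1-p}\big)\Psi(w)$ for all $w$. Hence $\psi\ge p/(2K^6)$.

On $S^\delta$ we have $\Psi\le\max(|w|,|b-Bw|)^2\le U:=K^2(2+1/\varepsilon)^2$. Changing variables,
$$\mathcal J\le\int_{\Psi\le U}\Psi^{(1-k)/2}dw=\frac{k\omega_k}{\sqrt{\det Q_p}}\int_0^{\sqrt{U-\psi}}\Big(\frac{t^2}{t^2+\psi}\Big)^{\frac{k-1}2}dt\le\frac{k\omega_k\sqrt U}{\sqrt{\det Q_p}}\,e^{-(k-1)pc_2},$$
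where $c_2=1/(4K^6U)$.

Choose, in this order, $p_0\le c_2/(8K^4)$, $\delta\le p_0c_2/12$ and $\alpha\le\min(c_2/2,\varepsilon\delta^3)$. An approximate solution in $S$ then satisfies $|Aw-b|\le\delta^3$. By (3.5) and Lemma 3.5, one exists with probability at most $(Ck^2e^{-kp_0c_2/4})^{2/3}$. ∎

*Proof of Lemma 3.2.* Along a residue class modulo $2J$, each variable $\exp(ck\mathbf 1_{\mathcal A_i})$ has conditional mean at most $2$. By (2.2), the number $N$ of occurrences in $\mathcal I$ within this class satisfies $e^{ckN}\le n^C2^{|\mathcal I|}$ w.h.p. Take a union bound over classes and intervals. ∎

*Proof of Lemma 3.3.* We first control the operator norms. By Lemma B.1(a),(f), there are constants $J$ and $C_1\ge1$ for which the following events form a rare sequence. The event $\mathcal A_i$ occurs if $\|\Lambda_i\cdots\Lambda_{i+J-1}\|>1/4$, or if $\max(\|\Lambda_l\|,\|V_{l+1}\|)>C_1$ for some $i\le l<i+J$.

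Set $K=4JC_1^J$. Outside $\mathcal A_i$ we have $\|X_{i+J}\|\le\frac14\|X_i\|+\frac14K$. In every case $\|X_{i+J}\|\le k^C(\|X_i\|+1)$, since $\|\Lambda_l\|\le kh$ and $\|V_l\|\le\sqrt k$. Let $u_i$ be the least nonnegative integer with $\|X_i\|\le2^{u_i}K$. Then
$$u_{i+J}\le u_i-\mathbf 1_{\{u_i>0\}}+C(\log k)\mathbf 1_{\mathcal A_i}.\tag{3.6}$$

Fix a residue class modulo $J$ that meets $\mathcal I$, and let $i_1$ be its last member in $\mathcal I$. Let $i_0$ be its last member before $\mathcal I$ with $u_{i_0}=0$. This exists because $u_i=0$ for $i\le0$. Let $N$ count the members of the class in $[i_0,i_1]$ with $u_i>0$. Then $i_1-i_0\le|\mathcal I|+J(N+1)$. Summing (3.6) and using Lemma 3.2, we obtain
$$N\le C\,\frac{\log k}k\,(|\mathcal I|+N+\log n).$$
For large $k$, the term containing $N$ on the right can be absorbed. This gives the required bound on the number of layers with $\|X_i\|>K$. The layers with $\|V_{i+1}\|>K$ are covered directly by the events $\mathcal A_i$.

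We now control $\tau(X_i)$ and $\tau(Z_i)$. Choose $J'=J'(K,\delta)$ so that $J'$ iterations of the affine map in (3.2) send $[0,K^2]^2$ to within $\delta/2$ of its fixed point. For $i>J'$, consider the event that $\|X_{i-J'}\|\le K$ but one of the two conditions on $\tau$ fails at layer $i$. By $J'$ applications of (3.2), these events form a rare sequence. Lemma 3.2 and the preceding paragraph finish the proof, with the first $J'$ layers accounting for the additive constant. ∎

## 4. Wide Layers — Unstable Instances

We now show that a single admissible perturbation realizes the growth found in Lemma 3.4.

*Proof of Theorem 1.8.* The first variable has variance $1$. Let $E$ have a $1$ in the corresponding diagonal position and zeros elsewhere. Then $F_1=-e_1e_1^T\Lambda_1$, and $F_i=0$ for $i\ge2$. Start two tracks at
$$a_1=D_1^{-1}e_1,\qquad a_2=D_2^{-1}\Lambda_1^Te_1 .$$
Lemma 2.1 gives $\Theta_i=(-1)^ia_ia_{i+1}^T$ by induction. Using (3.1) and Lemma 2.2(b), we get w.h.p.
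$$\kappa\ge\frac{\|\Delta_{L-1}\|}{kh}\ge\frac{|a_{L-1}|\,|a_L|}{kh\,\|D_L^{-1}\|}\ge n^{-C}|z_{L-1}|\,|z_L|.\tag{4.1}$$
Also $|z_1|,|z_2|\ge n^{-C}$ w.h.p., because $V_1^Tz_1=e_1$ and $V_2^Tz_2=\Lambda_1^Te_1$.

Choose $\nu'$ with $\nu<\nu'<\mu$. Define good steps as in Section 3.1, with $\varepsilon$ so small that a good step multiplies $|z_i|^2$ by at least $\nu'$. This is possible in both cases of Lemma 3.4, and (3.4) again bounds the number $N$ of bad steps.

By (2.6), every step multiplies $|z_i|^2$ by at least $\beta_i=|P_{i+2}z_i|^2/|z_i|^2$. Given $\mathcal F_i$, this variable has law $\operatorname{Beta}(k/2,(m-k)/2)$. Since $\mu>0$ forces $q>0$,
$$\mathbb E[\beta_i^{-1}\mid\mathcal F_i]=\frac{m-2}{k-2}\le C .$$
Thus $\beta_i\ge1/(kY_i)$, where $Y_i=\max(1,1/(k\beta_i))$ has conditional mean at most $1+C/k$. By (2.2) and (3.4), for large $k$ and w.h.p.,
$$\frac{|z_{j+2l}|^2}{|z_j|^2}\ge n^{-C}e^{-Cl/k}\,k^{-N}(\nu')^{l-N}\ge n^{-C}\nu^l .$$
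The two tracks take $L-2$ steps in total to reach layers $L-1$ and $L$. Substituting into (4.1) proves the theorem. ∎

**Remark 4.1.** When $1<\mu<\infty$, the individual systems (2.3) are typically well-conditioned. Indeed, Lemma 3.1(a) with $b=0$ implies $\sigma_{\min}(O+B)\ge\alpha$, by scaling. In the notation of (3.3), $D_{i+2}=RO^T\Gamma^T\Gamma(OR+B)$. So if layer $i$ is typical, then $D_{i+2}$ and its inverse overwhelmingly have bounded norm. The instability in this range comes from accumulation across layers.

## 5. What happens when the width is fixed?

For fixed $k$ the quantities in (3.2) no longer concentrate. We instead use a standard drift argument [MT09] to show that $\|X_i\|$ is bounded at a positive fraction of the layers. If $d$ is large, the steps from those layers contract enough to compensate for all the others. The constants in this section do not depend on $d$.

*Proof of Theorem 1.9(a).* Since $h<h_k$, there is an even $J$ with $\mathbb E\log\|\Lambda_1\cdots\Lambda_J\|<0$. This norm is bounded, so $\beta:=\mathbb E\|\Lambda_1\cdots\Lambda_J\|^\theta<1$ for some $\theta\in(0,1]$.

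Put $W_i=1+\|X_i\|^\theta$. From $\|X_{i+J}\|\le\|X_i\|\,\|\Lambda_i\cdots\Lambda_{i+J-1}\|+C$ we get
$$\mathbb E[W_{i+J}\mid\mathcal F_i]\le\beta W_i+C.$$
Thus $\mathbb EW_i\le C$, and $\max_{i\le L}\|X_i\|\le n^C$ w.h.p. Let $\beta'=(1+\beta)/2$. There are constants $K$ and $C_1>1$ such that
$$\mathbb E[W_{i+J}\mid\mathcal F_i]\le\beta'C_1^{t_i}W_i,\qquad t_i:=\mathbf 1_{\{\|X_i\|\le K\}}.$$

Fix $j,l$ with $j+2l\le L$, and let $N=t_j+t_{j+2}+\dots+t_{j+2l-2}$. Apply (2.2) to the variables $W_{i+J}/(\beta'C_1^{t_i}W_i)$ for the first $\lfloor2l/J\rfloor$ of the indices $i=j,j+J,\dots$. The product telescopes. Since every $W_i\ge1$ and $W_j\le n^C$, we obtain w.h.p.
$$N\ge c_1l-C\log n,\qquad c_1=\frac{2\log(1/\beta')}{J\log C_1}>0.\tag{5.1}$$

By Lemma 2.2(a), we always have $\mathbb E[\|M_{i+2}\|^{1/4}\mid\mathcal F_i]\le C_2$ for a constant $C_2\ge1$. Fix $\varepsilon\in(0,1)$ with $C_2\varepsilon^{c_1}\le1$. If $t_i=1$, then
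$$\mathbb E\big[\|V_{i+2}^TX_i\|_F^2\mid\mathcal F_i\big]\le\frac{k^2K^2}m,\qquad \mathbb E\big[\|V_{i+2}^TV_{i+2}-I\|_F^2\mid\mathcal F_i\big]\le\frac{k^2}m .$$
By (2.1), it follows that $M_{i+2}\to0$ in conditional probability as $d\to\infty$, uniformly on $\{t_i=1\}$. Lemma 2.2(a) makes $\|M_{i+2}\|^{1/4}$ uniformly integrable. Hence there is $d_0$ such that, for $d\ge d_0$,
$$\mathbb E[\|M_{i+2}\|^{1/4}\mid\mathcal F_i]\le C_2\,\varepsilon^{t_i}.$$
Now (2.2) and (5.1) give $\|\mathcal M_{j,l}\|^{1/4}\le n^CC_2^l\varepsilon^N\le n^C$ w.h.p. A union bound over $j,l$ and Lemma 2.2(c) finish the proof. ∎

*Proof of Theorem 1.9(b).* Let $i=L-1$. Take $E_{i,i}=\Sigma_{i,i}$, and let all other blocks of $E$ be zero. Then $D_i\Delta_i=-X_i^TX_i\Lambda_i$. Since $\|D_i\|\le\sqrt k\|X_i\|$, Lemma 2.2(b) gives w.h.p.
$$\kappa\ge\frac{\|\Delta_i\|}{kh}\ge\frac{\|X_i\|}{k^{3/2}h\,\|\Lambda_i^{-1}\|}\ge n^{-C}\|X_i\|.$$

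Let $\Pi=\Lambda_2\cdots\Lambda_{i-1}$. Then $X_i-V_1\Lambda_1\Pi$ does not involve $\Lambda_1$. Choose a unit vector $\xi$ and an index $u$, depending only on $\Pi$, with $|(\Pi\xi)_u|\ge\|\Pi\|/\sqrt k$. The number $(V_1e_1)^TX_i\xi$ is an affine function of the uniform variable $(\Lambda_1)_{1u}$, with slope $(\Pi\xi)_u$. Hence $\|X_i\|\ge n^{-C}\|\Pi\|$ w.h.p.

By the Furstenberg–Kesten theorem [FK60], $\frac1L\log\|\Pi\|\to\log(h/h_k)$ almost surely. The claim follows. ∎

**Remark 5.1.** We have $h_k\sim\sqrt{3/k}$, so the range $s<1$ in Theorem 1.7 cannot be extended to any $s>1$. To see this, take $h=\sqrt{3/k}$. Then $\mathbb E\|\Lambda_1\cdots\Lambda_j\|_F^2=k$ for all $j$, so the Lyapunov exponent is at most $0$. It is at least $\inf_{|x|=1}\mathbb E\log|\Lambda_1x|$. Uniformly in $x$, the variable $|\Lambda_1x|^2$ has mean $1$ and variance $O(1/k)$, and (2.4) gives $\mathbb E\log^2|\Lambda_1x|=O(\log^2k)$. By the Chebyshev and Cauchy–Schwarz inequalities, the infimum tends to $0$.

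## Appendix A. Proofs from Prior Work

### A.1. Proof of Recurrence (2.3)

This is the layered case of [BP02, FDD12]. The only zeros that the graph imposes on $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$ are in the blocks
$$\Omega_{i,i+1}=\Sigma_{i,i+1}-\Sigma_{i,i}\Lambda_i-\Lambda_{i-1}^T\Sigma_{i-1,i+1}+\Lambda_{i-1}^T\Sigma_{i-1,i}\Lambda_i$$
and their transposes. Setting these to zero gives (2.3). The coefficient matrix is $(X_i-X_{i-1}\Lambda_{i-1})^TX_i=D_i$. If all $D_i$ are invertible, every symmetric matrix near $\Sigma$ therefore has exactly one solution. In particular, $\kappa$ does not depend on the choice of recovery algorithm. ∎

### A.2. An expected determinant

The following computation uses the orthogonality of minors, as in [MSS22]. See [FK07] for the unitary case.

**Lemma A.1.** *In the notation of Section 3.2, $\mathbb E\det(A^TA+\delta^2I)\le(k+1)^2(1+\delta)^{2k}\mathcal D$.*

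*Proof.* By Cauchy–Binet, the determinant is the sum over $j$ of $\delta^{2j}$ times the sum of the squared minors of $A$ of order $k-j$. Expand each minor of $O+B$ into products of a minor of $O$ and the complementary minor of $B$.

Distinct minors of $O$ are orthogonal in $L^2$, as one sees by changing the sign of a row or column. A minor of order $l$ has second moment $\binom kl^{-1}$, by Cauchy–Binet and symmetry. Let $b_i$ be the sum of the squared minors of $B$ of order $i$. Then
$$\mathbb E\det(A^TA+\delta^2I)=\sum_{i+j+l=k}\delta^{2j}b_i\frac{\binom{k-i}l^2}{\binom kl}=\sum_{i+j+l=k}\delta^{2j}\binom{k-i}j\binom{k-l}j\frac{b_i}{\binom ki}\le(1+\delta)^{2k}\sum_{i=0}^k\frac{b_i}{\binom ki}.$$
For $p=i/k$, we have $\det Q_p\ge p^i(1-p)^{k-i}b_i\ge b_i\big/\big((k+1)\binom ki\big)$. Each term of the last sum is thus at most $(k+1)\mathcal D$. ∎

## Appendix B. Technical Lemmas

Assume (1.1). Let $\Gamma\in\mathbb R^{m\times k}$ have independent $\mathcal N(0,1/m)$ entries. Let $V$ be $\Gamma$ with its columns normalized, and let $P$ be the projection onto their span. We use three published facts.

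1. **Talagrand's inequality** [BLM13]. If $f$ is a convex $1$-Lipschitz function of independent variables in $[-h,h]$, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{Ch^2t^2}$ for all real $t$.
2. **Gaussian singular values** [DS01]. With probability at least $1-2e^{-mt^2/2}$, all singular values of $\Gamma$ are within $\sqrt{k/m}+t$ of $1$.
3. **The quarter-circle law** [MP67]. The mean distribution of the singular values of $\Lambda_1$ converges to the density $\sqrt{4s-x^2}/(\pi s)$ on $[0,2\sqrt s]$.

**Lemma B.1.** *Let $A,A'$ be fixed matrices with $k$ columns and bounded $\tau$, and let $y\in\mathbb R^m$ be a fixed unit vector. In (c) and (d), $A$ has $m$ rows.*

*(a) Overwhelmingly, $\|\Lambda_1\|,\|\Gamma\|,\|\Gamma^+\|,\|V\|\le C$. Also $\max_j\big||\Gamma e_j|-1\big|\approx0$.*

*(b) $\tau(A\Lambda_1+A')\approx s\tau(A)+\tau(A')$.*

*(c) $|Py|^2\approx q$ and $|\Gamma^+y|^2\approx\frac q{1-q}$. Consequently, $\tau(PA)\approx q\tau(A)$ and $\tau(\Gamma^+A)\approx\frac q{1-q}\tau(A)$.*

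*(d) If $\|A\|$ is bounded, then overwhelmingly $\sigma_{\min}(V+A)\ge c$.*

*(e) For each sufficiently small fixed $x>0$, overwhelmingly at least $xk/2$ singular values of $\Lambda_1$ are at most $x$.*

*(f) For a sufficiently large constant $J$, overwhelmingly $\|\Lambda_1\cdots\Lambda_J\|\le1/4$.*

*Proof.* (a) For a unit vector $x$, we have $\mathbb E|\Lambda_1x|^2=s$. Fact 1 gives $\mathbb P[|\Lambda_1x|>\sqrt s+t]\le e^{-ckt^2}$. A $\frac12$-net of size $5^k$ then bounds $\|\Lambda_1\|$. The remaining claims follow from Fact 2 and chi-square concentration. They also hold with $d$ in place of $m$, which covers $V_1$.

(b) The function $\tau(A\Lambda_1+A')^{1/2}$ is convex and $\sqrt{\tau(A)}$-Lipschitz in $\Lambda_1$. Its mean square is $s\tau(A)+\tau(A')$. Apply Fact 1.

(c) The variable $|Py|^2$ has the law of $\chi_k^2/(\chi_k^2+\chi^2_{m-k})$. The two factors in the polar decomposition of $\Gamma$ are independent. Hence $|\Gamma^+y|^2/|Py|^2$ has the law of a diagonal entry of $(\Gamma^T\Gamma)^{-1}$, which is that of $m/\chi^2_{m-k+1}$. Apply chi-square concentration, and take a union bound over the columns of $A$.

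(d) Suppose that $\sigma_{\min}(\Gamma+A)\le\varepsilon$ and $\|\Gamma+A\|\le C$. Then some point $x$ of an $\varepsilon$-net of the sphere, of size at most $(3/\varepsilon)^k$, satisfies $|\Gamma x+Ax|\le(C+1)\varepsilon$. For fixed $x$, the bound on the Gaussian density shows that this has probability at most $(C'\varepsilon)^m$. Since $m\ge(1+c)k$, the union bound is at most $e^{-k}$ for a small constant $\varepsilon$. Finally, $\|V-\Gamma\|\approx0$ by (a).

(e) The limiting density at $0$ is $2/(\pi\sqrt s)>1/2$. Replacing one row changes the count by at most $1$, by interlacing. Apply Fact 3 and the bounded differences inequality.

(f) Use $u\le\sqrt s\,e^{u/\sqrt s-1}$ and Fact 1. For a unit vector $x$ and $\theta>0$, they give $\mathbb E|\Lambda_1x|^\theta\le s^{\theta/2}e^{C\theta^2/k}$. If $\theta=c_0k$ with $c_0$ small, this is at most $e^{-c_1k}$ for some $c_1>0$. By independence, $\mathbb E|\Lambda_1\cdots\Lambda_Jx|^\theta\le e^{-c_1Jk}$. A $\frac12$-net now gives
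$$\mathbb P\big[\|\Lambda_1\cdots\Lambda_J\|>1/4\big]\le5^k\,8^{c_0k}\,e^{-c_1Jk}\le e^{-k}$$
for large $J$. ∎
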